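# Nearly Tight Shot Bounds for Locality-Aware Metrics in Quantum Natural-Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum natural gradient preconditions each update with the quantum Fisher information matrix (QFIM). Naved, Xie, Szpankowski and Grama replace this matrix by a surrogate built from weight-$k$ generators and a support-overlap mask of degree $d$. They estimate it to operator-norm error $\varepsilon$ from $\widetilde O(9^kd^2/\varepsilon^2)$ Pauli-shadow snapshots. We determine how far this cost can be lowered by procedures that learn about the state only by measuring copies of it. Suppose that $k\ge3$, that $\varepsilon$ is below an absolute constant, and that each generator has Pauli coefficients of $\ell_1$ norm at most one. Up to polylogarithmic factors in the number of parameters, the worst-case cost is $\min\{5^k,d\}\,d^2/\varepsilon^2$ for single-qubit measurements, $\min\{3^k,d\}\,d^2/\varepsilon^2$ for general single-copy measurements, and $d^2/\varepsilon^2$ for collective measurements. Two new nonadaptive estimators attain the first two rates, and known shadow tomography attains the third. The lower bounds allow adaptivity and hold for pure states on which the surrogate equals the exact QFIM. The last two hold even when the QFIM has condition number at most three.

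## 1 Introduction

A variational quantum algorithm tunes $p$ circuit parameters to lower the energy of the prepared state. Quantum natural gradient (QNG) [2] multiplies the gradient by the inverse of the QFIM, so it needs a fresh matrix estimate as the parameters move. The number of shots spent on this estimate is a central cost of the method.

Naved et al. [1] reduce this cost by writing the QFIM as a covariance matrix of propagated generators. They truncate each generator to Pauli weight $k$ and keep an entry only when the two supports overlap. If at most $d$ entries remain in each row, their Corollary 5.2 and Remark E.6 give operator-norm error $\varepsilon$ from

$$N=O\!\left(9^k d^2\varepsilon^{-2}\log p\right)\tag{1}$$

snapshots, up to the size of the Pauli coefficients. The factor $9^k$ arises because a product of two generators has weight $2k$. The factor $d^2$ arises because every entry is estimated to accuracy $\varepsilon/d$. Both look open to improvement. The measurements ignore the known generators, and for Gaussian data with bounded covariance the classical cost is only linear in $d$ [4, 5].

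We show that $d^2$ cannot be improved, while $9^k$ can be improved to its square root and no further with single-copy measurements. For normalized generators, $k\ge3$, small $\varepsilon$, and access to the state only through copies, the worst-case costs are as follows, up to polylogarithmic factors in $p$.

| Measurements | Copies necessary and sufficient |
|---|---|
| Single-qubit | $\min\{5^k,d\}\,d^2/\varepsilon^2$ |
| Arbitrary single-copy | $\min\{3^k,d\}\,d^2/\varepsilon^2$ |
| Collective | $d^2/\varepsilon^2$ |

The first estimator plants pairs of generators in a random product basis and credits each pair with its posterior probability of having been planted. The second reads one factor of each product by a weak measurement and the other from a snapshot. It then uses the symmetry of the QFIM to cancel the dominant noise. Both exploit the operator norm. Indeed, for $d\ge9^k$, no single-copy procedure that estimates every entry to accuracy $\varepsilon/d$ can improve the factor $9^k$ (Proposition 6.1).

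Section 2 discusses earlier work and Section 3 fixes the model. Section 4 constructs the estimators, Section 5 states the bounds, and Section 6 describes the hard instances. Section 7 discusses limitations. Complete proofs are in the appendices.

## 2 Related Work

The closest result is (1). We know of no earlier improvement of its exponential base and no matching lower bound. Hayashi [6] gives operator-norm bounds for the covariance of the shadow estimates themselves, which is a different matrix. Chen, Gong and Ye [7] and Chen, Gong and Zhou [8] characterize the cost of estimating lists of expectation values in entrywise norms. Dimension-free shadow tomography [10, 11] supplies our collective upper bound, for which we claim no novelty.

Biased bases [12] and overlapped grouping [13] adapt Pauli measurements to a known Hamiltonian. Our posterior weights are a form of multiple importance sampling [14]. Weak measurements are known to give anticommutator correlations [15], Hadamard tests have been combined with shadows [16], and weak measurement of a whole list is used in shadow tomography [17]. What we add is the choice of sampling law, the symmetrization, and the resulting matrix variance bounds.

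Acharya et al. [9] separate single-qubit from single-copy measurements for full tomography, and we use the same per-qubit information constraint. The ternary-tree strings in our examples come from Jiang et al. [18]. The passage from mixed to pure states adapts the one-sided likelihood argument for purity testing in [19].

## 3 Background and Setup

### 3.1 The surrogate metric

Let $\psi$ be the $n$-qubit output of a circuit with trainable gates $e^{i\theta_jG_j}$. Then $\partial_j\psi=i\widetilde G_j\psi$, where $\widetilde G_j$ is $G_j$ conjugated by the later gates, and the QFIM is $F_{jl}=4\,\mathrm{Re}\,\mathrm{Cov}_\psi(\widetilde G_j,\widetilde G_l)$.

Let $A_j=\sum_Pc_{jP}P$ be the part of $\widetilde G_j$ of weight at most $k$. Set $\Omega_{jl}=1$ if $j=l$ or the supports of $A_j$ and $A_l$ overlap, and $\Omega_{jl}=0$ otherwise. The surrogate of [1] is

$$F^{(\Omega)}=4\,\Omega\circ(M-\mu\mu^\top),\qquad M_{jl}=\mathrm{Re}\langle A_jA_l\rangle,\qquad \mu_j=\langle A_j\rangle,$$

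where $\circ$ is the entrywise product.

**Definition 3.1 (Instance).** A $(p,k,d)$-instance consists of a pure state on any number of qubits and Hermitian operators $A_1,\dots,A_p$ of weight at most $k$, such that $\sum_P|c_{jP}|\le1$ for every $j$ and each row of $\Omega$ has at most $d$ ones.

Coefficients of $\ell_1$ norm $L>1$ are handled by rescaling. This multiplies both (1) and the bounds of Theorem 5.1 by $L^4$.

### 3.2 Measurement models

A procedure knows the $A_j$ and receives copies of an otherwise unknown $\psi$, as in the estimation step of [1]. Measurements have finitely many outcomes, and classical randomness is free.

- A *single-copy* procedure consumes the copies one at a time, with arbitrary POVMs that may depend on all earlier outcomes.
- A *single-qubit* procedure is a single-copy procedure that measures each copy qubit by qubit, again adaptively.
- A *collective* procedure may measure all copies jointly.

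Let $N_{\rm copy}$, $N_{\rm qubit}$ and $N_{\rm coll}$ be the least numbers of copies with which these classes achieve $\|\widehat F-F^{(\Omega)}\|\le\varepsilon$ with probability at least $2/3$ on every $(p,k,d)$-instance. Matrix norms are operator norms unless stated otherwise, $|u|$ is the Euclidean norm, and $c,C$ are positive absolute constants.

Pauli strings may carry a sign. A basis $b\in\{X,Y,Z\}^n$ *hits* $P$ if it agrees with $P$ on its support. Measuring in such a basis gives a sign $s_P$ of mean $\langle P\rangle$. Put

$$h_P(b)=3^{\mathrm{wt}(P)}\,\mathbf 1\{b\text{ hits }P\}.$$

A *snapshot* [3] uses a uniform $b$. Its *feature* $h_P(b)s_P$ is unbiased for $\langle P\rangle$, and has magnitude and second moment at most $3^{\mathrm{wt}(P)}$.

## 4 Measurement Schemes for the Surrogate

Sampling Pauli terms from the generators reduces the problem to the following setting (Appendix C). We have strings $P_1,\dots,P_m$ of weight at most $k$ and a graph $\Gamma$ on $[m]$. The graph has maximum degree less than $D$, where $D\ge2$, and it joins every two strings whose supports overlap.

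Anticommuting pairs have $\mathrm{Re}\langle P_jP_l\rangle=0$. For a set $E$ of commuting edges, let $M^E$ be the symmetric matrix with entries $\langle P_jP_l\rangle$ on $E$ and zeros elsewhere. We want an unbiased symmetric estimate $\widehat M$ from one copy, with $\|\mathbb E\widehat M^2\|$ small.

### 4.1 Planted bases

For $e=jl\in E$ write $R_e=P_jP_l$. Two edges *conflict* if they have equal or adjacent endpoints. Put $q=1/(4D^2)$ and draw a conflict-free set $\mathcal S\subseteq E$ with probability proportional to $q^{|\mathcal S|}$. The strings $R_e$ with $e\in\mathcal S$ have disjoint supports. Measure in a basis $b$ chosen uniformly among those that hit all of them. For $e=jl\in E$, set

$$\widehat M_{jl}=\frac{w_e(b)}{\pi_e}\,s_{R_e},\qquad w_e(b)=\Pr[e\in\mathcal S\mid b],\qquad \pi_e=\Pr[e\in\mathcal S].\tag{2}$$

The weight $w_e(b)$ vanishes unless $b$ hits $R_e$. Entries outside $E$ are zero.

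**Proposition 4.1 (Planted-basis variance).** *The estimate (2) satisfies $\mathbb E\widehat M=M^E$ and $\|\mathbb E\widehat M^2\|\le C\beta D^2\log D$ with $\beta=\min\{5^k,D\}$. If every edge of $E$ joins strings with disjoint supports, one may take $\beta=3^k$.*

The proof is in Appendix A.

### 4.2 Weak readout and symmetrization

By Proposition 4.1, only overlapping pairs stand between $5^k$ and $3^k$. Let $E$ now be the set of commuting overlapping pairs. Choose $\vartheta\in(0,\pi/4)$ with $\sin^2\vartheta=1/(4D)$, and put $\gamma=\cos2\vartheta$ and $\kappa=\sin2\vartheta$.

Draw independent uniform times $t_j\in[0,1]$. In time order, measure each $P_j$ weakly, with Kraus operators

$$2^{-1/2}(\cos\vartheta\,I+\xi_j\sin\vartheta\,P_j),\qquad \xi_j=\pm1.$$

This takes one ancilla and one controlled-$P_j$ gate. Then take a snapshot, and let $x_l$ be the feature of $P_l$. With $a_j$ the number of strings that anticommute with $P_j$, define

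$$f(t)=1-t+\gamma t,\qquad \zeta_j=\frac{\xi_j}{\kappa f(t_j)^{a_j}},\qquad z_l=\frac{x_l}{\gamma^{a_l}}.$$

**Lemma 4.2 (Symmetric back-action).** *For all $j,l$ we have $\mathbb E\,\zeta_jz_l=\lambda_{jl}\,\mathrm{Re}\langle P_jP_l\rangle$, where the numbers $\lambda_{jl}=\lambda_{lj}\ge1$ are known and do not depend on the state.*

Thus $\zeta z^\top$ and its transpose estimate the same matrix. Either alone can be too noisy, because the features may be strongly correlated. We combine them by inverse-variance weighting in a suitable eigenbasis.

**Lemma 4.3 (Symmetrization).** *Let $\zeta,z$ be real random vectors with $\mathbb E\zeta z^\top$ symmetric. Suppose that $\Sigma\succ0$ satisfies*

$$\mathbb E(\zeta^\top Hz)^2\le\mathrm{tr}(H\Sigma H^\top)\quad\text{for every real matrix }H.\tag{3}$$

*Let $W$ solve $\Sigma W+W\Sigma=\Sigma\zeta z^\top+z\zeta^\top\Sigma$. Then $W$ is symmetric, $\mathbb EW=\mathbb E\zeta z^\top$, and*

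$$\mathbb E(u^\top Wv)^2\le2|u|^2\,v^\top\Sigma v\quad\text{for all }u,v.$$

The noise in a column of $W$ is therefore controlled by a diagonal entry of $\Sigma$, however large $\|\Sigma\|$ is.

For each qubit $i$, let $\mathcal C_i=\{j:i\in\mathrm{supp}\,P_j\}$, so $|\mathcal C_i|\le D$. Let $S_i$ be the second-moment matrix of the features indexed by $\mathcal C_i$ in a plain snapshot of $\psi$. We apply Lemma 4.3 on each of these blocks.

**Proposition 4.4 (Weak-readout variance).** *Suppose that positive definite matrices $\bar S_i\succeq S_i$ with diagonal entries at most $6\cdot3^k$ are known. Then the measurement above yields a symmetric $\widehat M$ with $\mathbb E\widehat M=M^E$ and $\|\mathbb E\widehat M^2\|\le Ck3^kD^2$.*

Appendix B proves these three statements. The $\bar S_i$ come from a pilot dataset and enter only the post-processing, so the measurements are nonadaptive.

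**Algorithm 1** Single-copy estimation of $F^{(\Omega)}$ when $3^k<d$

1. Estimate $\mu$ from snapshots, and collect a separate pilot set of snapshots.
2. In each round, sample two independent Pauli terms from every $A_j$.
3. Use one copy and (2) for the retained pairs with disjoint supports.
4. Use a second copy and Proposition 4.4 for the overlapping pairs.
5. Add the two estimates, clip the eigenvalues, and average over rounds.
6. Take the off-diagonal $p\times p$ block, subtract $\Omega\circ\hat\mu\hat\mu^\top$, and multiply by four.

## 5 Finite-Shot Guarantees and Lower Bounds

Throughout, $2\le d\le p$, $0<\varepsilon\le1$ and $0<\delta\le1/3$.

### 5.1 Upper bounds

**Theorem 5.1 (Improved shot counts).** *On every $(p,k,d)$-instance, operator-norm error $\varepsilon$ is achieved with probability at least $1-\delta$ from*

$$O\!\left(\beta\,d^2\varepsilon^{-2}\log d\,\log(p/\delta)\right)$$

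*copies. Here $\beta=\min\{5^k,d\}$ for a nonadaptive procedure using Pauli product bases, and $\beta=\min\{3^k,d\}$ for a nonadaptive single-copy procedure.*

Symmetrization also applies without the coefficient normalization, and to any shadow ensemble.

**Theorem 5.2 (Bounded generators).** *Let $A_1,\dots,A_p$ be Hermitian, of any weight, with $\|A_j\|\le1$ and mask degree at most $d$. Suppose that one single-copy measurement gives, on every state, unbiased estimates $x_j$ of all $\langle A_j\rangle$ with $|x_j|\le B$ and $\mathbb Ex_j^2\le V\le B^2$. Then a nonadaptive single-copy procedure estimates $F^{(\Omega)}$ to error $\varepsilon$ with probability at least $1-\delta$ from*

$$O\!\left(\left(Vpd\,\varepsilon^{-2}+pB^2/V\right)\log(p/\delta)\right)$$

*copies.*

When $p=O(d)$, the leading term replaces the variance of a product of generators in [1, Corollary 5.2] by the second moment of a single generator. Both theorems are proved in Appendix C.

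### 5.2 Lower bounds

**Theorem 5.3 (Necessary shot counts).** *For $k\ge3$ and $\varepsilon\le1/200$,*

$$N_{\rm qubit}\ge c\min\{5^k,d\}\frac{d^2}{\varepsilon^2},\qquad N_{\rm copy}\ge c\min\{3^k,d\}\frac{d^2}{\varepsilon^2},\qquad N_{\rm coll}\ge c\,\frac{d^2}{\varepsilon^2}.$$

*These bounds hold even if the propagated generators are distinct Pauli strings of weight at most $k$ and $F^{(\Omega)}=F$. The last two hold under the further promise $2I\preceq F\preceq6I$.*

Section 6 gives the instances and Appendix D the proof.

**Corollary 5.4 (Optimal rates).** *The first two bounds of Theorem 5.3 are tight within a factor $O(\log d\log p)$. The third is tight within a factor polylogarithmic in $p$.*

*Proof.* Theorem 5.1 gives the first claim. By [10, 11], the expectations of $m\ge2$ known observables of norm at most one can all be estimated to accuracy $\eta$, with probability $2/3$, by a collective measurement on $\eta^{-2}\,\mathrm{polylog}(m)$ copies in any dimension. Apply this to the $A_j$ and $\frac12\{A_j,A_l\}$ with $\eta=\varepsilon/(12d)$, and clip the estimates to $[-1,1]$. Each retained entry then has error at most $\varepsilon/d$. ∎

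## 6 Hard Instances

### 6.1 Setup

Put $h=k-2$ and $s=\lfloor d/2\rfloor$. Each example starts from at most $d$ Pauli strings $O_j$ of weight at most $k-1$, with repetitions allowed, all acting nontrivially on qubit $0$.

Give each string its own extra qubit, in a pure state with $\langle Z\rangle=1/2$, and let $G_j$ be $O_j$ times $Z$ on that qubit. The $G_j$ are distinct and pairwise overlapping. They are the propagated generators of $\prod_je^{i\theta_jG_j}$ at $\theta=0$, and direct calculation gives

$$F^{(\Omega)}=F=3I+\big(\mathrm{Re}\,\mathrm{Cov}(O_j,O_l)\big)_{jl}.\tag{4}$$

To reach $p$ parameters, add generators $Z$ on fresh qubits in the state $|+\rangle$. This appends a block $4I$. We describe mixed states below, and Lemma D.1 converts them to pure states.

We also use ternary trees [18]. Place a qubit at each internal node and label its three outgoing edges $X,Y,Z$. The paths of length $t$ from the root give a set $\mathcal T_t$ of $3^t$ strings of weight $t$. Two distinct members carry different nonidentity letters on exactly one qubit, so they anticommute.

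### 6.2 Constructions

**Family I.** Let $r=s$ and $\Lambda=\lceil r/3^h\rceil$. Choose distinct strings $Q_1,\dots,Q_r$ from $\Lambda$ copies of $\mathcal T_h$ on disjoint qubits, and write $Q_v=\sum_lv_lQ_l$. Anticommutation within each tree and Cauchy–Schwarz across trees give

$$\|Q_v\|^2\le\Lambda|v|^2.\tag{5}$$

The $O_j$ are $r$ copies of $Z_0$ and the $r$ strings $X_0Q_l$. Put $a=20\varepsilon/r$ and $\eta=ra^2$. For $\alpha\in\{\pm a\}^r$, define

$$\rho_\alpha=\frac1{(1+2\eta)D_0}\begin{pmatrix}I&Q_\alpha\\Q_\alpha&Q_\alpha^2+\eta I\end{pmatrix}.\tag{6}$$

The blocks refer to qubit $0$, and $D_0$ is the dimension of the tree register. The observable $Z_0$ is almost deterministic, so repeating it keeps $F$ bounded. Its covariances with the $X_0Q_l$ are nevertheless of first order in $\alpha$, and the repetition magnifies them.

**Family II.** Take $h$ core qubits and one tree, and let $P=Z^{\otimes h}$ act on the core. Consider all strings $R=w\otimes T$ in which $w\in\{X,Y,Z\}^h$ has an even number $t$ of letters other than $Z$, and $T\in\mathcal T_{h-t}$. Each $R$ commutes with $P$, and $PR$ has weight $h$. Their number is

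$$\sum_{t\text{ even}}\binom ht2^t3^{h-t}=\frac{5^h+1}2.$$

Choose $r=\min\{s,(5^h+1)/2\}$ of them. The $O_j$ are $s$ copies of $Z_0P$ and $\lfloor s/r\rfloor$ copies of each $Z_0PR_l$. Qubit $0$ is in the state $|0\rangle$. The core and tree, of total dimension $D_0$, are in the state

$$\rho_\alpha=\frac1{D_0}\Big(I+\sum_l\alpha_lR_l\Big),\qquad\alpha\in\{\pm a\}^r,\tag{7}$$

with $a=30\varepsilon/s$. No product basis hits two of the $R_l$.

Variants of Family II show that both the measurement and the error analysis of [1] have to change for the base to improve.

**Proposition 6.1 (Two barriers at $9^k$).** *Let $k\ge3$, $\varepsilon\le1/200$ and $9^k\le d\le p$. In the worst case, each of these tasks needs at least $c\,9^kd^2/\varepsilon^2$ copies:*

*(a) estimating $F^{(\Omega)}$ to operator-norm error $\varepsilon$ from uniform snapshots, with any post-processing;*

*(b) estimating all its entries to accuracy $\varepsilon/d$ by any single-copy procedure.*

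## 7 Discussion

For fixed $k\ge3$, the bound (1) is optimal up to its logarithm, even against collective measurements and on well-conditioned instances. Its dependence on $k$ is not optimal. Product bases lower the base from nine to five, and entangling operations within one copy lower it to three. Once $3^k\ge d$, the single-copy cost saturates at $d^3/\varepsilon^2$ up to logarithms. In that range, truncation improves the worst-case rate only through the mask degree and the coefficient norms.

These results concern shots, and the constants are not optimized. The posterior in (2) is a ratio of partition functions. When $p=O(d)$, we can take $\Gamma$ complete, and then $w_e=qh_{R_e}/(1+q\sum_{e'}h_{R_{e'}})$. We do not claim efficient evaluation for general sparse masks. The lower bounds do not cover procedures that simulate or invert the state preparation, and the hard generators are not geometrically local. The optimal bases for nearest-neighbor circuits remain open.

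## A Proof of Proposition 4.1

Given a basis that hits $R_e$, the sign $s_{R_e}$ has mean $\langle R_e\rangle$. Since $\mathbb Ew_e(b)=\pi_e$, the estimate is unbiased.

**The prior.** Deleting a fixed set $\mathcal U$ from a conflict-free set containing it leaves a conflict-free set. Hence $\Pr[\mathcal U\subseteq\mathcal S]\le q^{|\mathcal U|}$. An edge conflicts with at most $2D^2$ edges, itself included. A union bound gives

$$q\ge\pi_e=q\Pr[\mathcal S\text{ has no edge conflicting with }e]\ge q(1-2D^2q)=q/2.$$

**The largest posterior at a vertex.** Fix $j$ and put $w^*(b)=\max_{l:jl\in E}w_{jl}(b)$, with an empty maximum equal to zero. We claim that

$$\mathbb Ew^*\le q\beta.\tag{8}$$

Bounding the maximum by the sum gives $\mathbb Ew^*\le qD$. For the other bounds, let $\mathbb E_0$ denote the average over uniform $b$, and set

$$\Xi(b)=\sum_{\mathcal S}q^{|\mathcal S|}\prod_{e\in\mathcal S}h_{R_e}(b),\qquad\Xi=\mathbb E_0\Xi(b)=\sum_{\mathcal S}q^{|\mathcal S|}.$$

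The sums run over conflict-free sets. The planted basis has density $\Xi(b)/\Xi$ with respect to the uniform law.

Let $\Xi_j(b)$ be the first sum restricted to sets in which no edge has an endpoint equal or adjacent to $j$. It does not depend on the letters of $b$ on $\mathrm{supp}\,P_j$, and $\mathbb E_0\Xi_j\le\Xi$. Removing $jl$ from the sets that contain it shows that

$$\Xi(b)\,w_{jl}(b)\le q\,h_{R_{jl}}(b)\,\Xi_j(b).$$

Suppose that $h_{R_{jl}}\le g$ for all $l$, where $g$ depends only on the letters on $\mathrm{supp}\,P_j$. Independence under $\mathbb E_0$ then gives $\mathbb Ew^*\le q\,\mathbb E_0g$.

Let $u(b)$ count the sites of $\mathrm{supp}\,P_j$ at which $b$ agrees with $P_j$. If $b$ hits $P_jP_l$, then every site of $\mathrm{supp}(P_jP_l)\setminus\mathrm{supp}\,P_l$ is such a site. So $\mathrm{wt}(P_jP_l)\le k+u(b)$, and we may take $g=3^{k+u}$. Its mean is

$$\mathbb E_0g=3^k\left(\tfrac13\cdot3+\tfrac23\right)^{\mathrm{wt}(P_j)}\le5^k.$$

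For disjoint supports we may take $g=3^kh_{P_j}$, which has mean $3^k$. This proves (8).

**The variance.** Let $E_j$ be the set of edges of $E$ incident to a neighbor of $j$, and let $\nu=|\mathcal S\cap E_j|$. Since $|E_j|\le D^2$,

$$\mathbb E2^\nu=\sum_{\mathcal U\subseteq E_j}\Pr[\mathcal U\subseteq\mathcal S]\le(1+q)^{D^2}\le2.$$

The absolute sum of row $j$ of $\mathbb E\widehat M^2$ is at most

$$\frac4{q^2}\,\mathbb E\sum_{l:jl\in E}\ \sum_{i:li\in E}w_{jl}w_{li}\le\frac8{q^2}\,\mathbb E\big[w^*\,\mathbb E(\nu\mid b)\big]=\frac8{q^2}\,\mathbb E[w^*\nu].$$

Use $w^*\le1$ and $\nu\le t+2^{\nu-t}$ with $t=\log_2(1/q)$. By (8), $\mathbb E[w^*\nu]\le q(t\beta+2)$. Each absolute row sum is therefore at most $32D^2(\beta\log_2(4D^2)+2)$. This bounds the norm of the symmetric matrix $\mathbb E\widehat M^2$. ∎

## B Weak-Readout Analysis

### B.1 Proof of Lemma 4.2

Work in the Heisenberg picture. If its outcome is ignored, the weak measurement of $P_i$ multiplies a Pauli string by $\gamma$ when the two anticommute, and fixes it otherwise. If its outcome is used as a weight, the measurement of $P_j$ maps $O$ to $\frac\kappa2\{P_j,O\}$. Hence $\mathbb E\xi_jx_l=0$ when $P_j$ and $P_l$ anticommute.

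Suppose that they commute, and condition on $t_j=t$. Later measurements act on $P_l$, and earlier ones act on $P_jP_l$. Averaged over its independent time, another string contributes the factor

- $\gamma$, if it anticommutes with $P_l$ only;
- $f(t)$, if it anticommutes with $P_j$ only;
- $f(1-t)$, if it anticommutes with both.

Let $a_{jl}=a_{lj}$ count the strings of the third kind. Then

$$\mathbb E[\xi_jx_l\mid t_j=t]=\kappa\,\langle P_jP_l\rangle\,\gamma^{a_l-a_{jl}}f(t)^{a_j-a_{jl}}f(1-t)^{a_{jl}}.$$

The lemma follows with

$$\lambda_{jl}=\int_0^1\left(\frac{f(1-t)}{\gamma f(t)}\right)^{a_{jl}}dt,$$

which is at least one because $\gamma\le f\le1$. ∎

### B.2 Proof of Lemma 4.3

In an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\sigma_a$,

$$W_{ab}=\frac{\sigma_a\zeta_az_b+\sigma_b\zeta_bz_a}{\sigma_a+\sigma_b}.$$

This is symmetric and has the stated mean. Moreover, $u^\top Wv=\zeta^\top Hz$ with $H_{ab}=\frac{\sigma_a}{\sigma_a+\sigma_b}(u_av_b+u_bv_a)$. By (3),

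$$\mathbb E(u^\top Wv)^2\le2\sum_{a,b}\frac{\sigma_a^2\sigma_b}{(\sigma_a+\sigma_b)^2}(u_a^2v_b^2+u_b^2v_a^2)=2\sum_{a,b}\frac{\sigma_a\sigma_b}{\sigma_a+\sigma_b}u_a^2v_b^2\le2|u|^2v^\top\Sigma v.\qquad∎$$

### B.3 Proof of Proposition 4.4

**Condition (3) on one block.** Fix a block $\mathcal C=\mathcal C_i$, restrict $\xi,x,\zeta,z$ to it, and condition on all the times. The weak measurements are equivalent to preparing

$$\Psi=\sum_{T\subseteq[m]}\sqrt{\omega_T}\,|T\rangle\otimes P_T\psi$$

and measuring $X_j$ on ancilla $j$ to obtain $\xi_j$. Here $P_T$ is the time-ordered product of the strings in $T$. The law $\omega$ includes each index independently with probability $1/(4D)$.

For $u\in\mathbb R^{\mathcal C}$, let $K=\sum_ju_j|0\rangle\langle1|_j$ and $\hat n=\sum_{j\in\mathcal C}|1\rangle\langle1|_j$. Cauchy–Schwarz gives $K^\dagger K\preceq|u|^2\hat n$. Also $KK^\dagger-K^\dagger K=\sum_ju_j^2Z_j\preceq|u|^2I$. Hence

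$$\Big(\sum_ju_jX_j\Big)^2\preceq2KK^\dagger+2K^\dagger K\preceq|u|^2(2I+4\hat n).$$

The snapshot acts only on the system. We may therefore apply this inequality separately for each snapshot outcome $y$, with a vector $u(y)$ depending on $y$. Since $\hat n$ is diagonal in $T$,

$$\mathbb E(u(y)^\top\xi)^2\le\sum_T\omega_T\,(2+4|T\cap\mathcal C|)\,\mathbb E_{P_T\psi}|u(y)|^2.\tag{9}$$

The last expectation is over a plain snapshot of $P_T\psi$. Its features have the law of $\Delta_Tx^0$, where $x^0$ comes from a plain snapshot of $\psi$ and $\Delta_T$ is the diagonal matrix of commutation signs with $P_T$. These signs do not depend on the times.

Take $u_j=(Hz)_j/(\kappa f(t_j)^{a_j})$. Since $\gamma=1-1/(2D)$ and $a_j<D$, we have $f(t_j)^{a_j}\ge\gamma^{a_j}\ge1/2$ and $\kappa^2\ge1/(2D)$. Thus $|u|^2\le8D|Hz|^2$. With $G=\mathrm{diag}(\gamma^{-a_l})$, inequality (9) gives (3) for

$$\Sigma=8D\sum_T\omega_T\,(2+4|T\cap\mathcal C|)\,G\Delta_T\bar S_i\Delta_TG.$$

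This matrix is known, positive definite and independent of the times. The mean of $|T\cap\mathcal C|$ is at most $1/4$, so $\Sigma_{ll}\le576\,D\,3^k$.

Lemmas 4.2 and 4.3 now give a symmetric matrix $W^{(i)}$ on $\mathcal C_i$ with

$$\mathbb EW^{(i)}_{jl}=\lambda_{jl}\,\mathrm{Re}\langle P_jP_l\rangle,\qquad\mathbb E\Big(\sum_ju_jW^{(i)}_{jl}\Big)^2\le CD3^k|u|^2\quad(l\in\mathcal C_i).\tag{10}$$

**Assembling the blocks.** Assign each $jl\in E$ to the first qubit $i(jl)$ in the overlap of its supports. Set $\widehat M_{jl}=W^{(i(jl))}_{jl}/\lambda_{jl}$, and set the other entries to zero. This estimate is symmetric and unbiased.

Column $l$ draws on at most $k$ blocks, and each of its entries is assigned to only one. Cauchy–Schwarz over these blocks, (10) and $\lambda_{jl}\ge1$ give

$$\mathbb E\Big(\sum_ju_j\widehat M_{jl}\Big)^2\le CkD3^k\sum_{j:jl\in E}u_j^2.$$

Summing over $l$ yields $u^\top\mathbb E\widehat M^2u\le Ck3^kD^2|u|^2$. ∎

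## C Finite-Shot Analysis

### C.1 Two concentration lemmas

The first lemma is a version of Minsker's truncated mean [21].

**Lemma C.1 (Clipped mean).** *Let $H_1,\dots,H_N$ be independent symmetric $m\times m$ random matrices with $\|\mathbb EH_t^2\|\le\sigma^2$. Clip their eigenvalues to $[-\tau,\tau]$, where $\tau=\sigma^2/\varepsilon$. The average of the clipped matrices is within $\varepsilon$ of $N^{-1}\sum_t\mathbb EH_t$, except with probability $2m\exp(-N\varepsilon^2/(6\sigma^2))$.*

*Proof.* Clipping moves a real number $y$ by at most $y^2/(4\tau)$, so the bias has norm at most $\varepsilon/4$. The centered clipped matrices have norm at most $2\tau$ and variance at most $\sigma^2I$. Matrix Bernstein [22] bounds the probability of a deviation $v$ by $2m\exp(-Nv^2/(2\sigma^2+4\tau v/3))$. Take $v=3\varepsilon/4$. ∎

**Lemma C.2 (Pilot).** *Let $x\in\mathbb R^m$ satisfy $|x_l|\le B$ and $\mathbb Ex_l^2\le V\le B^2$. Let $\widehat S$ be the empirical version of $S=\mathbb Exx^\top$ from at least $CmB^2V^{-1}\log(2m/\delta)$ samples. With probability at least $1-\delta$, the matrix $\bar S=2(\widehat S+VI)\succ0$ dominates $S$ and has diagonal entries at most $6V$.*

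*Proof.* The matrix $(S+VI)^{-1/2}(xx^\top+VI)(S+VI)^{-1/2}$ is positive semidefinite, has mean $I$, and has norm at most $\tau=2mB^2/V$. By matrix Chernoff [22], an average of $N_0$ samples lies between $\frac12I$ and $\frac32I$, except with probability $2me^{-N_0/(12\tau)}$. On that event, $S+VI\preceq\bar S\preceq3(S+VI)$. ∎

### C.2 Proof of Theorem 5.1

It suffices to obtain error $O(\varepsilon)$ with failure probability $O(\delta)$.

By the normalization, $A_j$ is the mean of a random signed Pauli string supported within $\mathrm{supp}\,A_j$. To sample it, choose $\mathrm{sign}(c_{jP})P$ with probability $|c_{jP}|$, and divide the remaining probability equally between $I$ and $-I$.

**Means.** The snapshot feature of a sampled term estimates $\mu_j$ with second moment at most $3^k$. Alternatively, color the mask graph with $d$ colors and choose a color uniformly. The sampled terms of that color have disjoint supports and can be measured together. Multiplying their outcomes by $d$, and reporting zero for the other indices, gives unbiased estimates with second moment $d$.

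Use the better scheme, apply Lemma C.1 with $m=1$, and take a union bound. Then $O(\min\{3^k,d\}d^2\varepsilon^{-2}\log(p/\delta))$ copies give $\max_j|\hat\mu_j-\mu_j|\le\varepsilon/d$. After clipping each $\hat\mu_j$ to $[-1,1]$,

$$\|\Omega\circ(\hat\mu\hat\mu^\top-\mu\mu^\top)\|\le2\varepsilon.$$

**Second moments.** In each of $N$ rounds, independently sample two strings from each $A_j$. Join two of these $2p$ strings when their generator indices satisfy $\Omega_{jl}=1$. This is the setting of Section 4 with $D=2d$. Let $M_t$ be the matrix $M^E$ for all commuting edges in round $t$.

The $M_t$ are independent and satisfy $\|M_t\|\le D$. The block of $\mathbb EM_t$ between first and second samples is $\Omega\circ M$, including its diagonal. Apply Lemma C.1 with $\sigma=D$, for which clipping has no effect. It shows that $N^{-1}\sum_tM_t$ is within $\varepsilon$ of its mean once $N\ge Cd^2\varepsilon^{-2}\log(p/\delta)$.

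Now condition on all sampled strings. Proposition 4.1 gives independent unbiased estimates of the $M_t$ with $\sigma^2=C\min\{5^k,d\}d^2\log d$. Lemma C.1 proves the first claim. It also proves the second when $3^k\ge d$.

Suppose that $3^k<d$. There are at most $2pkN$ nonempty blocks $\mathcal C_i$ over all rounds. Plain snapshots do not depend on the sampled strings, so one pilot dataset serves every block. By Lemma C.2 with $B=V=3^k$ and a union bound, $O(3^kd\log(dpkN/\delta))$ snapshots supply all the matrices required by Proposition 4.4.

Condition also on a successful pilot. In each round, add the estimate of Proposition 4.1 for the disjoint pairs to that of Proposition 4.4 for the overlapping pairs. Since $(H+H')^2\preceq2H^2+2H'^2$ and $k\le\log_3d$, we may take $\sigma^2=C3^kd^2\log d$. Lemma C.1 gives the stated $N$. For that $N$, the pilot costs $O(3^kd\log(p/(\delta\varepsilon)))$ copies, which is within the bound. ∎

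### C.3 Proof of Theorem 5.2

For $\xi\in\{\pm1\}^p$, put

$$K_\xi=2^{-(p+1)/2}\Big(I+p^{-1/2}\sum_j\xi_jA_j\Big).$$

Then $\sum_\xi K_\xi^2=\frac12(I+p^{-1}\sum_jA_j^2)\preceq I$. Complete these Kraus operators to an instrument with one more outcome, labeled $\xi=0$. Apply the instrument, and then the given measurement. Since $\sum_\xi\xi_jK_\xi A_lK_\xi=\{A_j,A_l\}/(2\sqrt p)$, the vector $\zeta=\sqrt p\,\xi$ satisfies $\mathbb E\zeta x^\top=M$.

Fix a final outcome $y$, with POVM element $E_y$. Put $v_0=E_y^{1/2}\psi/\sqrt2$ and $v_j=E_y^{1/2}A_j\psi/\sqrt{2p}$. The pair $(\xi,y)$ with $\xi\neq0$ has probability $2^{-p}\|v_0+\sum_j\xi_jv_j\|^2$. For every $u\in\mathbb R^p$,

$$\sum_\xi(u^\top\xi)^2\Pr(\xi,y)=|u|^2\sum_{j\ge0}\|v_j\|^2+2\sum_{\substack{j,l\ge1\\ j\ne l}}u_ju_l\,\mathrm{Re}\langle v_j,v_l\rangle\le3|u|^2\Pr(y).$$

Thus $\mathbb E(\zeta^\top Hx)^2\le3p\,\mathrm{tr}(HSH^\top)$, where $S=\mathbb Exx^\top$ in this experiment. Lemma C.2 provides $\bar S$ from $O(pB^2V^{-1}\log(p/\delta))$ runs.

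Lemma 4.3 with $\Sigma=3p\bar S$ gives $\mathbb E(\sum_ju_jW_{jl})^2\le36pV|u|^2$. Apply this to each masked column and sum, obtaining $\|\mathbb E(\Omega\circ W)^2\|\le36Vpd$. Lemma C.1 now estimates $\Omega\circ M$. The means are estimated as before, from the given measurement alone, with $O(Vd^2\varepsilon^{-2}\log(p/\delta))$ copies. ∎

## D Lower-Bound Proofs

### D.1 From hypercubes of mixed states to pure states

Let $F_\alpha$ be the matrix (4) evaluated in $\rho_\alpha$. Let $\alpha^l$ be $\alpha$ with coordinate $l$ negated, and let $\mathrm{Ham}$ denote Hamming distance.

Extra qubits in a fixed state can be absorbed into the POVM. This keeps product elements product, so we may ignore such qubits when bounding information. By data processing, we may also refine POVMs into rank-one elements, which are products in the single-qubit case.

**Lemma D.1 (Reduction).** *Fix any norm on matrices and a class of single-copy measurements. Suppose that for all $\alpha,\alpha'\in\{\pm a\}^r$:*

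*(i) $\|F_\alpha-F_{\alpha'}\|\ge40\varepsilon\sqrt{\mathrm{Ham}(\alpha,\alpha')/r}$;*

*(ii) the outcome laws of every allowed measurement satisfy $\sum_l\mathrm{KL}(p_\alpha\|p_{\alpha^l})\le J$.*

*Then achieving error $\varepsilon$ with probability $2/3$ on pure states needs $N\ge r/(16J)$ copies. This holds even if $F$ is promised to be within $\varepsilon$ of some $F_\alpha$.*

*Proof.* Fix $N$ and $\alpha$, and include all the fixed qubits in $\rho_\alpha$. Add a register of dimension $\ell$, a power of two, and put $\tau=\rho_\alpha\otimes I/\ell$. Let $g$ be a circular complex Gaussian vector with covariance $\tau$, and set $\psi=g/\|g\|$.

The fixed pure qubits keep their states in $\psi$, so (4) holds for $\psi$. Tracing the new register out of $gg^\dagger$ gives an average of $\ell$ independent matrices with mean $\rho_\alpha$ and finite moments of all orders. As $\ell\to\infty$, it follows that $\|g\|^{2N}\to1$ in $L^1$ and $F(\psi)\to F_\alpha$ in probability.

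For any vectors $\phi_1,\dots,\phi_N$, Wick's formula gives

$$\mathbb E\prod_t|\langle\phi_t,g\rangle|^2=\mathrm{per}\big(\langle\phi_t,\tau\phi_{t'}\rangle\big)_{t,t'}\ge\prod_t\langle\phi_t,\tau\phi_t\rangle.$$

The inequality is Marcus's theorem [20] that the permanent of a positive semidefinite matrix is at least the product of its diagonal entries.

Once the classical randomness is fixed, each transcript determines its POVM elements, even for an adaptive procedure. Decompose them into rank-one terms, sum over transcripts, and average over the randomness. For every event $\mathcal E$, this gives

$$\Pr\nolimits_\tau(\mathcal E)\le\mathbb E\big[\|g\|^{2N}\Pr\nolimits_\psi(\mathcal E)\big].$$

For $\mathcal E=\{\|\widehat F-F_\alpha\|>2\varepsilon\}$, the right side is at most $1/3+o(1)$, uniformly over successful procedures. Choose $\ell$ so that it is at most $0.4$ for every $\alpha$. Let $\mathbb P_\alpha$ be the transcript law on the corresponding $\tau$.

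Let $\hat\alpha$ minimize $\|\widehat F-F_{\hat\alpha}\|$. Outside $\mathcal E$ we have $\|F_{\hat\alpha}-F_\alpha\|\le4\varepsilon$, so (i) gives $\mathrm{Ham}(\hat\alpha,\alpha)\le r/100$. The expected Hamming error is therefore at most $0.41r$.

For uniform $\alpha$, Assouad's argument [23] bounds the same error below by $\frac12\sum_l(1-\mathbb E_\alpha\mathrm{TV}(\mathbb P_\alpha,\mathbb P_{\alpha^l}))$. Hence

$$\frac1r\sum_l\mathbb E_\alpha\mathrm{TV}(\mathbb P_\alpha,\mathbb P_{\alpha^l})\ge0.18.\tag{11}$$

In the chain rule for $\mathrm{KL}(\mathbb P_\alpha\|\mathbb P_{\alpha^l})$, histories are drawn from $\mathbb P_\alpha$ for every $l$. So (ii) gives $\sum_l\mathrm{KL}(\mathbb P_\alpha\|\mathbb P_{\alpha^l})\le NJ$. By Pinsker's inequality and Cauchy–Schwarz, the left side of (11) is at most $\sqrt{NJ/(2r)}$. The claim follows. ∎

### D.2 Theorem 5.3: single-copy and collective measurements

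Use Family I. Here $ra\le1/10$, so $\eta\le r\eta\le1/100$. The matrix (6) is positive semidefinite, and it has trace one because $\mathrm{tr}\,Q_\alpha^2=\eta D_0$. Its means are

$$\langle Z_0\rangle=\frac{1-2\eta}{1+2\eta},\qquad\langle X_0Q_l\rangle=\frac{2\alpha_l}{1+2\eta}.$$

**Conditioning.** The covariance block of the copies of $Z_0$ has norm $r(1-\langle Z_0\rangle^2)\le8r\eta$. For the other diagonal block, $\|Q_\alpha\|^2\le(ra)^2=r\eta$ gives

$$\langle Q_v^2\rangle=\frac{\mathrm{tr}\big[Q_v^2((1+\eta)I+Q_\alpha^2)\big]}{(1+2\eta)D_0}\le(1+r\eta)|v|^2.$$

The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks. Thus $3I\preceq F_\alpha\preceq5I$. Every symmetric matrix within $\varepsilon$ of $F_\alpha$ then satisfies the promise in the theorem.

**Separation.** Since $Z_0$ anticommutes with $X_0Q_l$,

$$\mathrm{Re}\,\mathrm{Cov}(Z_0,X_0Q_l)=-\frac{2(1-2\eta)}{(1+2\eta)^2}\,\alpha_l.$$

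The coefficient has magnitude at least one, and this row occurs $r$ times. Therefore

$$\|F_\alpha-F_{\alpha'}\|\ge\sqrt r\,|\alpha-\alpha'|=40\varepsilon\sqrt{\mathrm{Ham}(\alpha,\alpha')/r}.$$

**Information in one copy.** Take a POVM with elements $\phi\phi^\dagger$, and write $\phi=(\phi_0,\phi_1)$ in the blocks of (6). Then $\sum_\phi\|\phi_1\|^2=D_0$. With $w=\phi_0+Q_\alpha\phi_1$, the outcome probability is $f_\alpha/((1+2\eta)D_0)$, where

$$f_\alpha=\|w\|^2+\eta\|\phi_1\|^2.$$

Negating $\alpha_l$ replaces $w$ by $w'=w-2\alpha_lQ_l\phi_1$. Since $\|w\|^2\le2\|w'\|^2+8a^2\|\phi_1\|^2$ and $a^2\le\eta$, we have $f_\alpha\le9f_{\alpha^l}$. Also

$$f_{\alpha^l}-f_\alpha=-4\alpha_l\,\mathrm{Re}\langle w,Q_l\phi_1\rangle+4a^2\|\phi_1\|^2.$$

By (5) and duality, $\sum_l(\mathrm{Re}\langle w,Q_l\phi_1\rangle)^2\le\Lambda\|w\|^2\|\phi_1\|^2$. Hence

$$\sum_l(f_{\alpha^l}-f_\alpha)^2\le32a^2\|\phi_1\|^2\big(\Lambda\|w\|^2+\eta\|\phi_1\|^2\big)\le32a^2\Lambda\|\phi_1\|^2f_\alpha.$$

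Bounding KL by $\chi^2$ and summing over outcomes gives (ii) with $J=288a^2\Lambda$. Since $r/\Lambda\ge\frac12\min\{r,3^h\}$, Lemma D.1 yields $N_{\rm copy}\ge c\min\{3^k,d\}d^2/\varepsilon^2$.

**Collective measurements.** Let $\Phi$ be a maximally entangled state of the tree register and a reference. The vector

$$\psi_\alpha=(1+2\eta)^{-1/2}\Big[\big(|0\rangle\Phi+|1\rangle Q_\alpha\Phi\big)|0\rangle+\sqrt\eta\,|1\rangle\Phi\,|1\rangle\Big]$$

purifies (6), and $\langle\psi_\alpha,\psi_{\alpha^l}\rangle=1-2a^2/(1+2\eta)$. For any measurement of $N$ copies, the two outcome laws therefore satisfy $\mathrm{TV}^2\le1-(1-2a^2)^{2N}\le4Na^2$.

The derivation of (11) applies directly to these pure states, since it uses only (i) and the success probability. It gives $N_{\rm coll}\ge c/a^2$, which is the stated bound. ∎

### D.3 Theorem 5.3: single-qubit measurements

Use Family II. Since $ra\le1/2$, the state (7) satisfies $\rho_\alpha\succeq I/(2D_0)$. No $R_l$ equals $P$, so $\langle P\rangle=0$ and $\mathrm{Cov}(Z_0P,Z_0PR_l)=\alpha_l$. Counting repetitions, and using $\lfloor s/r\rfloor\ge s/(2r)$, gives

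$$\|F_\alpha-F_{\alpha'}\|\ge\sqrt{s\lfloor s/r\rfloor}\,|\alpha-\alpha'|\ge\sqrt2\,as\sqrt{\mathrm{Ham}(\alpha,\alpha')/r}.$$

This implies (i).

Let $\phi$ be a unit product vector. Draw a basis by choosing the letter $\sigma$ on qubit $i$ independently with probability $\langle\sigma_i\rangle_\phi^2$. These three probabilities sum to one. The basis hits $R_l$ with probability $\langle R_l\rangle_\phi^2$.

Two distinct $R_l$ carry different nonidentity letters on some qubit. That qubit is in the core if their words differ, and in the tree otherwise. The hitting events are therefore disjoint, and

$$\sum_l\langle R_l\rangle_\phi^2\le1.\tag{12}$$

A refined single-qubit POVM has elements $m_\phi\phi\phi^\dagger$, with $\phi$ a unit product vector and $\sum_\phi m_\phi=D_0$. Thus

$$\sum_l\chi^2(p_\alpha\|p_{\alpha^l})\le\sum_\phi\frac{8a^2m_\phi}{D_0}\sum_l\langle R_l\rangle_\phi^2\le8a^2.\tag{13}$$

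Lemma D.1 gives $N_{\rm qubit}\ge r/(128a^2)\ge c\min\{5^k,d\}d^2/\varepsilon^2$. ∎

### D.4 Proof of Proposition 6.1

Each $R\in\mathcal T_{2h}$ factors as $R=PQ$, where $P$ and $Q$ are the upper and lower halves of its path. They have weight $h$ and disjoint supports. In a state (7) built from strings of $\mathcal T_{2h}$, every half has mean zero. So the covariance of the two halves of $R_l$ is $\alpha_l$.

(a) Take one such $R$, so $r=1$, with $s$ copies each of $Z_0P$ and $Z_0Q$ and $a=30\varepsilon/s$. The two matrices differ in norm by at least $2as=60\varepsilon$. A snapshot depends on $\alpha$ only when its basis hits $R$, which has probability $9^{-h}$. Lemma D.1 therefore applies with $J=8a^29^{-h}$.

(b) Take all $r=9^h$ strings and $a=20\varepsilon/d$, so $ra\le1/2$. Let the $O_j$ be $Z_0$ times each of the $3^h+9^h\le d$ halves. Condition (i) holds for the norm $d\max_{j,l}|F_{jl}|$. The $R_l$ anticommute, so (12) holds for every unit vector, and (13) holds for every POVM. Lemma D.1 gives $N\ge9^h/(128a^2)$.

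In both cases $N\ge c\,9^kd^2/\varepsilon^2$. ∎
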